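# Fragility and Revival of the Exponential Ramp in a Weakly Kicked Ising Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free spins whose fields are the eigenphases of a random unitary matrix have a spectral form factor (SFF) with an exponential ramp. We ask what remains of this level repulsion when the fields are shuffled along a ring of $L$ sites and the spins interact. For the kicked Ising chain with equal coupling and kick $J$, we compute the SFF *exactly* in three weak-coupling limits. When $L,t\to\infty$ with $t/L$ and $Jt$ convergent, and the limit of $Jt$ is not a multiple of $\pi/4$, its exponent is the upper envelope of an explicit family of non-interacting exponents. For $t<L$ this envelope oscillates between the free ramp and the plateau. At fixed $t$, the free formula already fails at $J\sim L^{-3/2}$, and we find the crossover function. For $t\ge L$ with $t\sim L\sim 1/J$, the ratio of the SFF to its plateau tends to a Fredholm determinant with Bessel oscillations.

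---

Level repulsion among single-particle energies leaves a strong mark on the many-body spectrum of a free system. The SFF climbs exponentially to its plateau, where a chaotic interacting system would show a linear ramp [1,2]. Flynn, Vidmar and Ikeda evaluated this exponential ramp in closed form for fields drawn from the circular unitary ensemble (CUE) [3,4]. They then placed the same fields, in random order, in a kicked Ising model (KIM). Their numerics at $L=12$ suggested that the ramp tolerates weak interactions, and showed late-time oscillations whose origin they left open.

Existing analytical work treats other settings. For fermions with random-matrix hopping, field theory indicates that interactions suppress the exponential ramp by dephasing [5]. In chains with *independent* disorder, the SFF has been computed at the self-dual point of the KIM [6] and studied in localized regimes [7–9], where the average reduces to a power of one transfer matrix. That reduction fails for shuffled CUE fields. Any few of them are nearly independent, but the full set is rigid, and this rigidity produces the ramp. To our knowledge, its effect on an interacting chain has not been calculated.

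In this Letter, we carry out this calculation for the KIM of Ref. [3] at weak coupling. We first extend the free scaling function to a function of two variables, $t/L$ and $Jt$, excluding isolated values of $Jt$. In this limit interactions never lower the ramp, and their effect on its exponent is periodic in $Jt$. We then locate the coupling at which the free result first fails at fixed time. Finally, we compute the oscillations about the plateau.

***Model.***— The Floquet operator on a ring of $L$ spins is

$$\mathcal U=\exp\Big[-i\sum_{j}\big(JZ_jZ_{j+1}+\tfrac{\theta_j}{2}Z_j\big)\Big]\exp\Big[-ig\sum_jX_j\Big],\qquad J=g=\frac{\pi\tau}{4}\ge0. \tag{1}$$

The fields $\theta_j\in[-\pi,\pi)$ have the symmetric density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2$, so they are CUE eigenphases in uniformly random order. We study $K(L,t)=\langle|\mathrm{Tr}\,\mathcal U^t|^2\rangle$ at integer $t\ge1$.

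Let $T[h]$ be the $L\times L$ Toeplitz matrix of Fourier coefficients of $h$. Heine's identity [10] states that

$$\Big\langle\prod_jh(\theta_j)\Big\rangle=\det T[h]. \tag{2}$$

Take $h(\theta)=f(t\theta)$, where $f(\phi)=\alpha+\beta\cos\phi=|x+ye^{i\phi}|^2$ and $x\ge|y|$. The matrix splits into $t$ tridiagonal blocks, one for each residue modulo $t$ (compare Refs. [4,11]). With $N=\lfloor L/t\rfloor$, the average (2) becomes

$$\mathcal Z[f]=D_{N+1}^{\,L-Nt}D_N^{\,(N+1)t-L},\qquad D_n=\prod_{j=1}^n\Big(\alpha+\beta\cos\frac{\pi j}{n+1}\Big)=\sum_{k=0}^nx^{2k}y^{2n-2k}. \tag{3}$$

If $L\to\infty$ and $t/L\to\sigma$, then $L^{-1}\ln\mathcal Z[f]$ tends to

$$\Lambda_\sigma[f]=\begin{cases}(1-N\sigma)\ln D_{N+1}+\big((N+1)\sigma-1\big)\ln D_N, & \sigma>0,\ N=\lfloor1/\sigma\rfloor,\\[2pt] \ln\frac12\big(\alpha+\sqrt{\alpha^2-\beta^2}\big), & \sigma=0.\end{cases} \tag{4}$$

Since $x^{2n}\le D_n\le(n+1)x^{2n}$, the convergence is uniform for $\alpha$ in compact subsets of $(0,\infty)$. The free SFF of Ref. [3] is $K_0=\mathcal Z[2+2\cos\phi]$.

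***Exact Scaling Function.***— For $a\ge0$, let $\bar a\in[0,\pi/4]$ be the distance from $a$ to $\frac\pi2\mathbb Z$. Define

$$f_\vartheta(\phi)=1+\cos(2\bar a-\vartheta)+\big[1+\cos(2\bar a+\vartheta)\big]\cos\phi,\qquad0\le\vartheta\le\pi. \tag{5}$$

**Theorem 1.** *Let $L,t\to\infty$ with $t/L\to\sigma\in[0,\infty)$ and $Jt\to a\in(0,\infty)\setminus\frac\pi4\mathbb Z$. Then*

$$\frac{\ln K(L,t)}{L}\;\longrightarrow\;\Phi(\sigma,a)\equiv\max_{0\le\vartheta\le\pi}\Lambda_\sigma[f_\vartheta]. \tag{6}$$

We first read off the consequences. The function $\Phi$ is defined and continuous for all $a$, with period $\pi/2$. In Eq. (5), $\alpha=1+\cos d_1$ and $\beta=1-\cos d_2$, where $d_1$ and $d_2$ are the distances from $\vartheta$ to $2\bar a$ and to $\pi-2\bar a$. By Eqs. (3) and (4), $\Lambda_\sigma$ increases with $\alpha$, and for $\sigma<1$ it strictly decreases with $|\beta|$. The maximum therefore has $d_1+d_2=\pi-4\bar a$.

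Hence, for $\sigma<1$, $\Phi$ *increases strictly* with $\bar a$, from the free scaling function at $\bar a=0$ to the plateau value $\ln2$ at $\bar a=\pi/4$. For $\sigma\ge1$ it equals $\ln2$.

For example, fix $\tau L>2$. The limiting curve touches the plateau at $t=1/\tau$, before the single-particle Heisenberg time $L$. It then falls, rejoins the free ramp at $t=2/\tau$, and repeats this cycle until $t=L$. This revival requires correlated fields. For independent uniform fields, the proof below applies with $\mathcal Z[f]=\alpha^L$ and gives the constant exponent $\ln2$.

The departure from the free ramp is singular at $\sigma=0$. For small $a$ and $d_1$, Eq. (4) has leading terms $-d_1^2/4+2\sqrt{ad_1}$. Maximizing gives

$$\Phi(0,a)\sim3\,(a/2)^{2/3}\qquad(a\to0). \tag{7}$$

***Calculation.***— We prove Theorem 1 in five steps. The idea is to reweight the CUE so that the interacting weight does not shift its level density any further, and then to compare with independent fields. This is related to Morita's constrained annealed averages [12].

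Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm. The positive constants $c,C$ may change from line to line, and in this section they depend only on $a$.

*Step 1: transfer matrices in space.* As in Refs. [6,13], we contract the circuit along the ring. Put $u(\theta)=e^{-i\theta Z/2}e^{-igX}$. Write each Ising gate as $\cos J-i\sin J\,Z_jZ_{j+1}$, and let $A_j\subset\{1,\dots,t\}$ be the set of times at which the second term is chosen on bond $j$. Then

$$\mathrm{Tr}\,\mathcal U^t=\sum_{A_1,\dots,A_L}\prod_jw_{A_j}\,\chi_{A_{j-1}\triangle A_j}(\theta_j)=\mathrm{tr}\prod_j\mathsf M(\theta_j), \tag{8}$$

where

$$w_A=(\cos J)^{t-|A|}(-i\sin J)^{|A|},\qquad\chi_S=\mathrm{tr}\prod_{s=1}^tZ^{[s\in S]}u,\qquad\mathsf M_{AB}=\sqrt{w_A}\,\chi_{A\triangle B}\sqrt{w_B}.$$

Let $d=\mathrm{diag}(\cos a,-i\sin a)$ and $M(\phi)=2d^{1/2}e^{-i\phi X/2}d^{1/2}$. This $2\times2$ matrix is symmetric, and $|\det M|=2\sin2\bar a>0$. Its change of sign under $\phi\to\phi+2\pi$ will never matter. Call a field *resonant* if $|\theta|\le t^{-1/2}$.

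**Lemma 1.** *For large $t$ there is a $2^t\times2$ matrix $\kappa$ with $\kappa^T\kappa=1$ and $\|\kappa\|\le C$ such that:*

*(i) $\|\mathsf M(\theta)-\kappa M(t\theta)\kappa^T\|\to0$ uniformly over nonresonant $\theta$;*

*(ii) $\|\mathsf M(\theta)\|\le C$ and $\|\kappa^T\mathsf M(\theta)\kappa\|\ge c$ for every $\theta$.*

*Proof.* Since $Jt$ is bounded, $\sum_A|w_A|(1+|A|)^2\le C$. In particular $\|\mathsf M\|\le C$.

The eigenvalues $e^{\pm i\omega}$ of $u$ obey $\cos\omega=\cos g\cos(\theta/2)$, so $|\omega-|\theta|/2|\le Cg^2/|\theta|$. The rotation axis of $u$ is within an angle $Cg/|\theta|$ of that of $e^{-i\theta Z/2}$. Thus $\|u^n-e^{-in\theta Z/2}\|\le C/(t|\theta|)$ for $n\le t$. Cutting the product in $\chi_S$ at the insertions of $Z$ gives

$$\big|\chi_S(\theta)-\mathrm{tr}\,Z^{|S|}e^{-it\theta Z/2}\big|\le\frac{C(1+|S|)}{t|\theta|}.$$

For $b\in\{0,1\}$, let $\iota_{Ab}=\sqrt{w_A}$ if $|A|\equiv b \pmod 2$, and $\iota_{Ab}=0$ otherwise. Then $\|\mathsf M-2\iota\,e^{-it\theta X/2}\iota^T\|\le C/(t|\theta|)$. Also $\iota^T\iota=\mathrm{diag}(\cos Jt,-i\sin Jt)\to d$. Taking $\kappa=\iota(\iota^T\iota)^{-1/2}$ proves (i).

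Suppose now that $\kappa^T\mathsf M(\theta)\kappa\to0$ along some sequence. Because $|\det M|$ is a nonzero constant, the last estimate forces $t\theta$ to stay bounded. We may assume $t\theta/2\to h$. For $z,z'=\pm1$, resumming the gates gives

$$\sum_{b,b'}z^bz'^{\,b'}(\iota^T\mathsf M\iota)_{bb'}=\mathrm{tr}\,u\big(\theta+2J(z+z')\big)^t\to2\cos\sqrt{(h+a(z+z'))^2+a^2}.$$

All these cosines must vanish. Measuring $h$ and $a$ in units of $\pi/2$, we obtain odd integers $q,p_\pm$ with $q^2=h^2+a^2$ and $p_\pm^2=(h\pm2a)^2+a^2$. Then $8a^2=p_+^2+p_-^2-2q^2$ and $8ah=p_+^2-p_-^2$. So $a^2$ and $y_\pm=h/a\pm1$ are rational, and

$$(qp_\pm/a^2)^2=y_\pm^4+4.$$

At least one of $y_\pm$ is nonzero. But $s^2=y^4+4$ implies $s^4-(2y)^4=(y^4-4)^2$. This contradicts Fermat's theorem that a difference of two nonzero rational fourth powers is never a nonzero square [14]. ∎

*Step 2: the self-consistent weight.* Relabel the two basis vectors if necessary so that $|d_{00}|>|d_{11}|$. The matrix with entries $|M_{bb'}(\phi)|^2$ is

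$$R(\phi)=(1+\cos\phi)(1+Z\cos2\bar a)+(1-\cos\phi)\,X\sin2\bar a.$$

Thus $f_\vartheta=v^TRv$ with $v=(\cos\frac\vartheta2,\sin\frac\vartheta2)$.

At finite $L$ and $t$, let $f_*$ maximize $\mathcal Z[f_\vartheta]$. Let $\mathbb P_*$ be the CUE law reweighted by $\prod_jf_*(t\theta_j)/\mathcal Z[f_*]$. It is still invariant under permutations of the sites. Differentiating Eq. (2) gives

$$\mathbb E_*h(\theta_1)=L^{-1}\mathrm{tr}\big(T_*^{-1}T[h\,f_*(t\,\cdot)]\big),\qquad T_*=T[f_*(t\,\cdot)]. \tag{9}$$

So $\theta_1$ has density $f_*(t\theta)\nu(\theta)$ with respect to $d\theta/2\pi$, where $\nu(\theta)$ is the expectation of $T_*^{-1}$ in the unit vector $L^{-1/2}(e^{ip\theta})_p$. The function $\nu$ is even, and $\frac14\le\nu\le1/\min f_*$.

Set $\bar R=\int R(t\theta)\nu(\theta)\,d\theta/2\pi$, so that $\bar R_{01}\ge\frac14\sin2\bar a$. At the maximizer,

$$L^{-1}\partial_\vartheta\ln\mathcal Z[f_\vartheta]=2(\partial_\vartheta v)^T\bar Rv.$$

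This would be positive at $\vartheta=0$ and negative at $\vartheta=\pi$, so the maximum is interior and the derivative vanishes. Hence $v$ is the Perron eigenvector of $\bar R$. Its eigenvalue is $v^T\bar Rv=\int f_*\nu\,d\theta/2\pi=1$. The eigenvalue equation gives $v_0\ge\bar R_{01}v_1$ and $v_1\ge\bar R_{01}v_0$. Therefore $v_0,v_1\ge c$ and $f_*\ge c$.

With $\mathsf Q(\theta)=\mathsf M(\theta)/\sqrt{f_*(t\theta)}$, we have

$$K=\mathcal Z[f_*]\,\mathcal E,\qquad\mathcal E=\mathbb E_*\Big|\mathrm{tr}\prod_j\mathsf Q(\theta_j)\Big|^2. \tag{10}$$

It remains to show that $\ln\mathcal E=o(L)$. Passing to subsequences, we may assume that $v$ converges, so that $f_*\to f$. We may also assume that the law of $t\theta_1$ modulo $2\pi$ converges weakly to an even measure $\mu$ with density between $c$ and $C$. From now on $v$ and $\bar R=\int(R/f)\,d\mu$ denote the limits, and $Q=M/\sqrt f$.

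*Step 3: independent fields.* Consider the map $\mathcal T(\rho)=\int Q\rho Q^\dagger d\mu$. Since $Q(-\phi)=ZQ(\phi)Z$, it preserves diagonal and off-diagonal matrices separately.

On diagonal matrices it acts as $\bar R$. On off-diagonal ones it acts as $\left(\begin{smallmatrix}ix&y\\y&-ix\end{smallmatrix}\right)$, with $x^2=\bar R_{00}\bar R_{11}$ and $y=\bar R_{01}$. The latter has eigenvalues of modulus $|\det\bar R|^{1/2}<1$. Hence $\mathcal T^n(\rho)\to V\,\mathrm{tr}(V\rho)$ with $V=\mathrm{diag}(v)$, and the same holds for the adjoint $\mathcal T^*$.

On words of length $\ell$, define the measure

$$dq_\ell=\|Q(\phi_1)\cdots Q(\phi_\ell)\|^2\,d\mu^{\otimes\ell}.$$

Its mass is $\mathrm{tr}\,\mathcal T^\ell(1)\to(\mathrm{tr}\,V)^2\in(1,2]$. After normalization, its $i$th marginal has density

$$\frac{\mathrm{tr}\big[\mathcal T^{*(i-1)}(1)\,Q(\phi)\,\mathcal T^{\ell-i}(1)\,Q(\phi)^\dagger\big]}{\mathrm{tr}\,\mathcal T^\ell(1)}$$

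with respect to $\mu$. This density is bounded. As $i$ and $\ell-i$ grow, it tends uniformly to $\mathrm{tr}(VQVQ^\dagger)=v^TRv/f=1$. Its average over $i$ therefore tends uniformly to $1$ as $\ell\to\infty$.

*Step 4: upper bound.* Given $\ell$, cut the circle into $m$ equal arcs. Take $m$ so large that $\|Q(\phi_1)\cdots Q(\phi_\ell)\|^2$ varies by at most a factor $2$ on each product of arcs. Assign resonant fields to class $0$, and any other field to the class $k\in\{1,\dots,m\}$ of the arc containing $t\theta$. The probability $\pi_k$ of class $k$ under $\mathbb P_*$ tends to the arc mass $\mu_k>0$ for $k\ge1$, and to $\mu_0=0$ for $k=0$.

For $h\ge0$, Eqs. (2) and (9) and the arithmetic–geometric mean inequality give

$$\mathbb E_*\prod_jh(\theta_j)=\det\big(T_*^{-1}T[h\,f_*(t\,\cdot)]\big)\le\big(\mathbb E_*h(\theta_1)\big)^L.$$

Choose $h=n_k/(L\pi_k)$ on class $k$. The probability of class counts $\mathbf n=(n_0,\dots,n_m)$ then satisfies

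$$\mathbb P_*(\mathbf n)\le\prod_k(L\pi_k/n_k)^{n_k}. \tag{11}$$

In particular, $n_k/L\to\mu_k$ in probability. We also use the standard multinomial bounds

$$(L+1)^{-m-1}\prod_k(L/n_k)^{n_k}\le\binom L{\mathbf n}\le\prod_k(L/n_k)^{n_k}. \tag{12}$$

By permutation invariance, any one sequence of classes $(k_1,\dots,k_L)$ has probability at most $(L+1)^{m+1}\prod_j\pi_{k_j}$.

Bound the trace in Eq. (10) by the product of the norms of consecutive blocks of length $\ell$. This gives

$$\mathcal E\le C^\ell(L+1)^{m+1}\Big[\sum_{k_1,\dots,k_\ell}\pi_{k_1}\cdots\pi_{k_\ell}\,\sup\|\mathsf Q(\theta_1)\cdots\mathsf Q(\theta_\ell)\|^2\Big]^{\lfloor L/\ell\rfloor},$$

where the supremum is over fields in the given classes. By Lemma 1, the bracket is eventually at most a constant times the mass of $q_\ell$, and so at most $C$. Hence $\limsup L^{-1}\ln\mathcal E\le\ell^{-1}\ln C$. Letting $\ell\to\infty$ gives $\limsup L^{-1}\ln\mathcal E\le0$.

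*Step 5: lower bound.* We must prevent cancellation inside the trace. We do so by keeping only arrangements that preserve a cone, an idea used for matrix pressures in Ref. [15]. A *connector* is a run of $2p+1$ nonresonant fields. One has $t\theta$ within $\delta$ of $\pi/2$, and the others have $t\theta$ within $\delta$ of $0$, modulo $2\pi$.

**Lemma 2.** *Given $C_0$, there are $p,\delta,c_0>0$ with the following property for large $t$. Let $\mathsf W_1,\dots,\mathsf W_r$, $r\ge2$, be nonzero matrices with $\|\mathsf W_i\|\le C_0\|\kappa^T\mathsf W_i\kappa\|$. Multiply each on both sides by the matrices $\mathsf Q$ of a connector. Each connector can be reordered, in a way depending only on its $\mathsf W_i$, so that the trace of the whole product has modulus at least $\prod_ic_0\|\kappa^T\mathsf W_i\kappa\|$.*

*Proof.* Let $e=(1,0)^T$, $H=Q(\pi/2)$ and $G=(Q(0)/Q_{00}(0))^p$. Then $G\to ee^T$ as $p\to\infty$. All entries of $H$ are nonzero, so $\xi_1=H_{00}e$ and $\xi_2=He$ form a basis.

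On the left, the orders $GHG$ and $GGH$ tend to $e\xi_1^T$ and $e\xi_2^T$. On the right, $GHG$ and $HGG$ tend to $\xi_1e^T$ and $\xi_2e^T$. For each $i$, one of the four choices has $|\xi^T\kappa^T\mathsf W_i\kappa\,\xi'|\ge c\|\kappa^T\mathsf W_i\kappa\|$.

Take $p$ large, then $\delta$ small, then $t$ large. By Lemma 1(i), the flanked matrix equals $\gamma_i(\mathsf P+E_i)$, where $\mathsf P=\kappa ee^T\kappa^T$, $|\gamma_i|\ge2c_0\|\kappa^T\mathsf W_i\kappa\|$, and $\|E_i\|$ is as small as we wish. The matrix $\mathsf P$ is a rank-one idempotent of bounded norm. After a similarity of bounded condition number, we may assume that $\mathsf P=xx^\dagger$ with $\|x\|=1$, and that $\|E_i\|\le1/10$.

For $y\perp x$ with $\|y\|\le1$, we have $(\mathsf P+E_i)(x+y)=\lambda_i(x+y')$, where $|\lambda_i-1|\le1/5$, $y'\perp x$ and $\|y'\|\le1$. Brouwer's theorem gives a vector $y$ that returns to itself after all $r$ factors. Along this orbit, the shears $x\mapsto x+y$ make every factor block triangular. The diagonal blocks are $\lambda_i$ and a matrix of norm at most $1/5$. Thus

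$$\Big|\mathrm{tr}\prod_i(\mathsf P+E_i)\Big|\ge(4/5)^r-(1/5)^r\ge2^{-r}.\qquad∎$$

By Lemma 1, a single $C_0$ depending only on $a$ covers every individual matrix $\mathsf Q(\theta)$. For large $t$ it also covers every product of at most $3\ell$ nonresonant ones. Indeed, such a product of length $n$ is $\kappa W\kappa^T+o(1)$, where $W=Q\cdots Q$ and $\|W\|^2\ge|\det W|\ge c^n$. This fixes $p$, $\delta$ and $c_0$.

Now fix a small $\epsilon>0$, choose $\ell$ large, choose $m$ large, and let $L\to\infty$. Condition on the unordered set of fields. By Eq. (11), with probability tending to one it has $n_k=\mu_kL+o(L)$, and we assume this. The order of the fields is uniformly random.

Divide the ring into segments, each flanked by the sites of two connectors:

- $B=\lfloor(1-\epsilon)L/\ell\rfloor$ *main* segments of length $\ell$;
- $n_0$ one-site segments, intended for the resonant fields;
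- *spare* segments of lengths between $\ell$ and $3\ell$, filling what remains.

The connectors occupy at most $CL/\ell$ sites. There are $L'=\epsilon L+O(\ell)$ sites outside the main segments.

Consider an assignment of class words $\mathbf k_1,\dots,\mathbf k_B\in\{1,\dots,m\}^\ell$ to the main segments, using class $k$ a total of $n_k'$ times. Call it *admissible* if

$$\tfrac12\epsilon\mu_kL\le n_k-n_k'\le\tfrac32\epsilon\mu_kL\qquad(1\le k\le m).$$

For large $\ell$, the averaged density of Step 3 is within $\epsilon/4$ of $1$. By the law of large numbers, words drawn independently from the normalized $q_\ell$ are admissible with probability tending to one. The mass of $q_\ell$ exceeds $1$, so

$$\sum_{\text{admissible}}\ \prod_bq_\ell(\mathbf k_b)\ge\tfrac12. \tag{13}$$

By Eq. (12), the shuffle realizes a given admissible assignment with probability

$$\binom{L'}{\mathbf n-\mathbf n'}\Big/\binom L{\mathbf n}\ge e^{-o(L)}\,2^{-L'}\prod_{k\ge1}\mu_k^{n_k'}. \tag{14}$$

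Sort the remaining $L'$ fields into four types: resonant, within $\delta$ of $0$, within $\delta$ of $\pi/2$, and other. The second and third types each contain at least $c\delta\epsilon L$ fields, more than the connectors need when $\ell$ is large. Prescribe one pattern of types that fills the connectors in the order $GHG$ and puts the resonant fields in the one-site segments. This pattern has conditional probability at least $4^{-L'}$.

Reordering the connectors as in Lemma 2 is injective, since it is determined by fields that it does not move. So the conclusion of Lemma 2 holds with conditional probability at least $4^{-L'}$. There are at most $\epsilon L$ segments, and the non-main ones contain at most $L'$ sites. On this event, therefore,

$$\Big|\mathrm{tr}\prod_j\mathsf Q(\theta_j)\Big|^2\ge e^{-C\epsilon L}\,\frac{\prod_bq_\ell(\mathbf k_b)}{\prod_{k\ge1}\mu_k^{n_k'}},$$

where we used the choice of $m$ in Step 4. Multiply by the probabilities and sum using Eq. (13). We obtain $\mathcal E\ge e^{-C\epsilon L-o(L)}$. Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

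***Breakdown of the free ramp.***— Equation (7) suggests that interactions matter as soon as $L(Jt)^{2/3}\sim1$. Fixed times lie outside Theorem 1, but a separate calculation confirms this scale.

**Theorem 2.** *Fix $t\ge1$, and let $L\to\infty$ with $JL^{3/2}\to\lambda\in[0,\infty)$. Then*

$$\frac{K(L,t)}{K_0(L,t)}\to\Psi_t(\lambda)=\sum_{k\ge0}\frac{(2k)!}{k!}\Big(\frac{4\lambda}{t}\Big)^{2k}\,[z^{4k}]\Big(\frac{\sinh z}{z}\Big)^t, \tag{15}$$

*where $[z^n]$ extracts a Taylor coefficient.*

All coefficients are positive, so $\Psi_t$ increases from $1$ to $\infty$. A perturbation of $\mathcal U$ of operator norm $O(L^{-1/2})$ can thus multiply the SFF by an arbitrarily large constant. For $t=1$, Eq. (15) is ${}_0F_2(;\frac34,\frac54;\lambda^2/4)$. Its logarithm grows as $3(\lambda/2)^{2/3}$, with the same power and constant as Eq. (7).

*Proof.* Constants may now depend on $t$ and $\lambda$. Expand both traces by Eq. (8), with bond labels $A_j$ and $A_j'$. Remove the factor $\cos^{2tL}J\to1$. Each nonempty label then has weight $O(L^{-3/2})$.

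The function $\chi_S$ is even in $g$. So each site factor $\chi_S\overline{\chi_{S'}}$ is its value at $g=0$ plus a remainder $O(L^{-3})$. Expand in these remainders, and call a site *marked* if its remainder is chosen. An unmarked site carries one of three factors:

- $F=4\cos^2(t\theta/2)$, if $|S|$ and $|S'|$ are both even;
- $\pm2i\sin t\theta$, if exactly one is odd (a *single* site);
- $4\sin^2(t\theta/2)$, if both are odd (a *double* site).

Consider a term with $n$ nonempty labels and with $r_1,r_2,r_3$ single, double and marked sites. Then $r_1+2r_2\le2n$. Let $h_1,\dots,h_r$ be the factors at these $r=r_1+r_2+r_3$ sites. By Eq. (2) and permutation invariance,

$$\frac1{K_0}\Big\langle\prod_{i\le r}h_i(\theta_i)\prod_{j>r}F(\theta_j)\Big\rangle=\frac{(L-r)!}{L!}\,[\xi_1\cdots\xi_r]\det\Big(1+\sum_i\xi_i\tilde h_i\Big), \tag{16}$$

where $\tilde h=T[F]^{-1/2}T[h]T[F]^{-1/2}$.

The eigenvalues in Eq. (3) give $\mathrm{tr}\,T[F]^{-1}\le CL^2$. So the trace norm obeys $\|\tilde h\|_1\le CL^2\sup|h|$. For $h=\sin t\theta$, antisymmetry gives $\mathrm{tr}\,\tilde h=0$. Also $|h|\le\sqrt F$, so by Cauchy–Schwarz $T[F]^{-1/2}T[h]$ is a contraction. Hence $\|\tilde h\|\le CL$ for single sites.

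We use an inequality of Seiler–Simon type [16]. If $\mathrm{tr}\,\mathsf X=0$, then

$$|\det(1+\mathsf X+\mathsf Y)|\le\exp\big(\tfrac12\|\mathsf X\|^2+\sqrt e\,\|\mathsf Y\|_1\big).$$

It follows from Hadamard's inequality in the basis of right singular vectors of $\mathsf Y$, because $x+y\le e^{(x^2-1)/2}(1+\sqrt e\,y)$ for $x,y\ge0$.

Put the single sites in $\mathsf X$ and the others in $\mathsf Y$. Apply Cauchy's estimate to Eq. (16), with $|\xi_i|$ equal to $1/(L\sqrt{r_1})$, $L^{-2}$ and $L$ for single, double and marked sites. Since $L!/(L-r)!\ge(L/e)^r$, the term contributes at most

$$C^{\,n+r_3}\;r_1^{r_1/2}\;L^{-3n/2+r_2-2r_3} \tag{17}$$

to $K/K_0$.

Split the labelled bonds and marked sites into connected clusters. A cluster with $n'$ labels and $r'$ marks has at most $C^{n'+r'}$ shapes and $L$ positions. It also obeys its own bound $r_1'+2r_2'\le2n'$. Call it *lone* if $n'=1$ and $r'=0$.

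In Eq. (17), bound each factor $\sqrt{r_1}$ by $\sqrt{2n}$ for sites in lone clusters and by $\sqrt L$ for the others. With $k$ lone clusters, use $n^k/k!\le e^n$. The whole expansion is then dominated by

$$\sum_{k\ge0}(CL^{-1/2})^k\,\exp\Big(\sum_{n'\ge2\text{ or }r'\ge1}C^{\,n'+r'}L^{1-n'/2-2r'}\Big).$$

No power of $L$ here is positive, and the series converges for large $L$. We may therefore take the limit separately for each collection of shapes.

For fixed shapes $r_1$ is bounded. After summing over its position, each cluster contributes $O(L^{1-3n'/2+r_2'-2r'})$. Here $r_2'\le n'$, and $r_2'=0$ if $n'\le1$. The exponent is negative unless $n'=r_2'=2$ and $r'=0$. This cluster is a single bond with $|A|$ and $|A'|$ both odd, and its total label weight is asymptotic to $(tJ)^2$.

By Eq. (16), $k$ such bonds contribute

$$(1+o(1))\,\frac{L^k}{k!}\,(tJ)^{2k}\,\frac{(2k)!}{L^{2k}}\,[\xi^{2k}]\frac{\mathcal Z\big[4\cos^2\frac\phi2+4\xi\sin^2\frac\phi2\big]}{K_0}.$$

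In Eq. (3) this symbol has $x,y=1\pm\sqrt\xi$, so $D_n=(x^{2n+2}-y^{2n+2})/(4\sqrt\xi)$. With $\sqrt\xi=tz/(2L)$, the last ratio tends to $(\sinh z/z)^t$, locally uniformly in complex $z$. This gives Eq. (15). ∎

***Oscillations about the plateau.***— For $t\ge L$ the free SFF is exactly $2^L$, and $\Phi=\ln2$. Interactions appear in the prefactor.

**Theorem 3.** *Let $L\to\infty$ with $t\ge L$, $t/L\to\sigma\in[1,\infty)$ and $Jt\to a\in[0,\infty)$. Then $2^{-L}K(L,t)$ tends to the Fredholm determinant $\det(1-\mathcal K)$. Here $\mathcal K$ acts on the interval $[0,1/\sigma]$ with kernel $k(x-y)$, where*

$$k(x)=a\cos^2(2ax)\,\frac{\mathcal J_1\big(2a\sqrt{1-x^2}\big)}{\sqrt{1-x^2}} \tag{18}$$

*and $\mathcal J_1$ is the Bessel function.*

Hold $\lim gL=a/\sigma$ fixed and let $\sigma$ grow. Then $\sigma^{-1}|k|=O(a^{-1/2})$ on the interval, and the Fredholm series gives

$$\det(1-\mathcal K)=1-gL\,\mathcal J_1(2gt)+O\big(1/(gt)\big). \tag{19}$$

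The plateau thus carries oscillations of period $\pi/g=4/\tau$, decaying as $t^{-1/2}$. They come from single spins whose field is weak enough for the kick to flip them. Local resonances are also known to control the approach to the plateau in localized chains with independent disorder [9].

*Proof.* Expand the two traces in periodic spin histories $z_j,z_j'\in\{\pm1\}^t$. A history with $2l$ flips has weight $(-\sin^2g)^l\cos^{t-2l}g$. Let $\Omega(z,z')$ be the product of the two weights at a site. The field enters as $e^{in\theta}$ with $n=\frac12\sum_s(z_s'-z_s)$. The CUE density has degree $L-1<t$ in each field, so pairs with $|n|=t$ average to zero, and we discard them.

Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0=1$ if $z=z'$ is constant in time and $\Omega_0=0$ otherwise. The number of cyclic sequences with $n_\pm\ge1$ spins of each sign and $2l$ flips is

$$\frac{n_++n_-}{l}\binom{n_+-1}{l-1}\binom{n_--1}{l-1}. \tag{20}$$

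So nonconstant histories of any given magnetization have total absolute weight at most $C/t$. All histories together have absolute weight at most $C$, and $1-\cos^{2t}g\le C/t$. It follows that $\sum|\Omega_1|\le C/t$ over the pairs with any given $n$.

Expand in the set $I$ of sites carrying $\Omega_1$, and let $r=|I|$. Bonds not touching $I$ contribute $1$. Factorize the other bonds as in Eq. (8), at a total absolute weight of at most $C^r$. For each of the $2^{L-r}$ choices of spins outside $I$, we are left with products of functions $h_i(\theta_i)$ whose Fourier coefficients obey $|\hat h_i|\le C/t$. The determinantal correlations of the CUE [10] give

$$\Big\langle\prod_{i=1}^rh_i(\theta_i)\Big\rangle=\frac{(L-r)!}{L!}\sum_{p_1,\dots,p_r=0}^{L-1}\det\big[\hat h_i(p_i-p_j)\big]_{i,j=1}^r. \tag{21}$$

Only distinct $p_i$ contribute. By Hadamard's inequality, all sets of size $r$ together contribute at most $C^rr^{r/2}/r!$ to $2^{-L}K$. This is summable, so we may take the limit at fixed $r$. We may also assume that the sites of $I$ are at mutual distance at least $3$, since the other sets form a fraction $O(1/L)$.

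Each site of $I$ then has its own two constant neighbors $z_\pm$, which shift its field to $\theta'=\theta+2J(z_++z_-)$. Apart from the discarded harmonics, its histories sum to

$$|\mathrm{tr}\,u(\theta')^t|^2-2=\mathrm{tr}\,u(\theta')^{2t}.$$

Divide by $2$, average over $z_\pm$, and use Eq. (20) with $n_\pm=t\pm n$. For $|n|<t$ this gives

$$\hat h(n)=\cos^2(2Jn)\sum_{l\ge1}\frac tl\binom{t+n-1}{l-1}\binom{t-n-1}{l-1}(-\sin^2g)^l\cos^{2t-2l}g.$$

The sum is that of Feynman's checkerboard model [17]. Uniformly in $x=n/t$,

$$t\,\hat h(n)=\cos^2(2ax)\sum_{l\ge1}\frac{(-a^2)^l(1-x^2)^{l-1}}{l!\,(l-1)!}+o(1)=-k(x)+o(1).$$

Multiplying Eq. (21) by $\binom Lr$ now gives a Riemann sum for the $r$th term of the Fredholm series of $\det(1-\mathcal K)$. ∎

***Discussion.***— We have shown that the exponential ramp responds to interactions on two scales. At fixed time its amplitude changes at $\tau\sim L^{-3/2}$, so agreement with the free formula at a small coupling in a short chain does not indicate stability in $L$. At times of order $L$ its exponent changes at $\tau\sim1/L$. Level repulsion among the fields still governs the SFF there, although the shuffle leaves almost no correlation between neighboring sites.

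Equation (19) provides a mechanism for late-time oscillations like those reported in Ref. [3], with a period and amplitude free of fitting parameters. We have not compared it with their $L=12$ data.

All three theorems take $\tau\to0$, so they do not reach the linear ramp expected at strong coupling. The isolated values $a\in\frac\pi4\mathbb Z$ also remain open. There $M$ is singular or proportional to a unitary matrix, and the connectors of Lemma 2 are unavailable. We expect Eq. (6) to hold at these values too. It would be interesting to find the self-consistent weight $f_*$ at fixed $\tau$, and to follow the influence of the field correlations up to the self-dual point.
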